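# Convergent pseudopower expansions and sharp remainder exponents for generalized equations and conic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Sulem expanded a strongly regular solution of a perturbed generalized equation in an asymptotic series whose coefficients are bounded functions of the parameter. We prove that this series converges geometrically when the single-valued part of the equation is analytic. We then find the accuracy of the classical first order expansion on nonpolyhedral finite dimensional cones, for strongly regular solutions and $C^2$ data. If the cone is spectrahedral and the multiplier lies in the relative interior of an exposed face of the dual cone, the remainder is $O(|p|^{5/4})$, uniformly in the direction of the perturbation $p$. This covers all homogeneous cones and all semidefinite cones with a chordal sparsity pattern. On a homogeneous cone the remainder is $O(\varepsilon^{4/3})$ along each ray. The exponents do not depend on the dimension, and strict complementarity is not required. Both are optimal: $5/4$ is attained on a homogeneous cone of dimension 11, and $4/3$ on every homogeneous cone that is not symmetric.

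**Key Words:** generalized equations, strong regularity, sensitivity analysis, pseudopower expansion, spectrahedral cones, homogeneous cones, sparse semidefinite programming.

## 1 Introduction

The questions studied here already arise for the problem

$$\min f(x,\varepsilon);\quad x\in K,$$

with $f$ smooth and $K$ a closed convex cone. Its optimality system is the generalized equation $\nabla f(x,\varepsilon)+N_K(x)\ni0$, where $N_K$ is the normal cone. Let $x^0$ be a solution for $\varepsilon=0$, strongly regular in the sense of Robinson [12]. Developing a technique of Bensoussan [1], Bonnans and Sulem [4, Theorem 2.1] proved that

$$x^\varepsilon=x^0+\varepsilon x^1(\varepsilon)+\dots+\varepsilon^kx^k(\varepsilon)+O(\varepsilon^{k+1}),\tag{1.1}$$

where each $x^i(\varepsilon)$ is bounded and solves a linear generalized equation. For polyhedral $K$, under a linear independence condition, they showed that each coefficient is constant for small $\varepsilon$. Two questions remain. Does the series converge? When $K$ is not polyhedral, what is lost by replacing $x^1(\varepsilon)$ with a constant?

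The second question leads to the projection onto $K$. First order expansions with remainder $o(\varepsilon)$ hold on second order regular sets (Bonnans, Cominetti and Shapiro [3]). On a semialgebraic set the remainder is $O(\varepsilon^\theta)$ for some unspecified $\theta>1$ (Bolte, Daniilidis and Lewis [2]). On symmetric cones the projection is strongly semismooth (Sun and Sun [14]), which gives $\theta=2$, and semismoothness passes to strongly regular solutions (Meng, Sun and Zhao [11]). The closest work is that of Chen, Ma and Sun [5]. They show that the order of semismoothness can be arbitrarily small on sections of the semidefinite cone, and ask whether the projection onto a homogeneous cone is always strongly semismooth.

Section 2 answers the first question. For analytic data, (1.1) is a convergent expansion, in any Banach space and for any closed multivalued operator.

Section 3 contains the main result, for strongly regular solutions and $C^2$ data. On a spectrahedral cone, one geometric condition yields the exponent $5/4$, uniformly for vector perturbations: the smallest face of the dual cone containing the multiplier must be exposed. This condition always holds for homogeneous cones and for chordal sparsity patterns (see [15] for their role in optimization). On homogeneous cones the exponent along a ray is $4/3$, so that $x^1(\varepsilon)=x^1+O(\varepsilon^{1/3})$. Neither exponent can be improved, and the examples also give a negative answer to the question of [5].

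Section 4 applies these results to the solutions, multipliers and value of conic optimization problems.

## 2 Convergence of the pseudopower expansion for strongly regular generalized equations

Let $Z,E$ be Banach spaces and $N$ a multivalued operator from $Z$ to $E$ with closed graph. Let $F$ be a $C^2$ mapping with values in $E$, defined near $(z^0,0)\in Z\times\mathbb R^q$. We consider

$$F(z,p)+N(z)\ni0,\tag{2.1}$$

and assume that $z^0$ is a solution for $p=0$.

**Definition 2.1** (Robinson [12]) *The solution $z^0$ is strongly regular (SR) if there are neighborhoods $\mathcal V$ of $z^0$ and $\mathcal O$ of $0\in E$ such that*

$$F(z^0,0)+F'_z(z^0,0)(z-z^0)+N(z)\ni\delta$$

*has exactly one solution $\mathcal S(\delta)$ in $\mathcal V$ for each $\delta\in\mathcal O$, and $\mathcal S$ is Lipschitz with some constant $\beta>0$.*

Set $G(h,p):=F(z^0+h,p)-F(z^0,0)-F'_z(z^0,0)h$. We use Robinson's theorem [12] in the following form. Under SR, for small $(p,\delta)$, the inclusion $F(z,p)+N(z)\ni\delta$ has a unique solution near $z^0$, and this solution is Lipschitz in $(p,\delta)$. It is the fixed point of the contraction $z\mapsto\mathcal S(\delta-G(z-z^0,p))$. For $\delta=0$ we denote it by $z(p)$.

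In the rest of this section $p=\varepsilon>0$ is a scalar. Let $\psi^k(z^1,\dots,z^{k-1})$ be the coefficient of $s^k$ in the formal expansion of $G(sz^1+s^2z^2+\cdots,s)$. With $\tilde z^0=z^0$, the recursion (2.5) of [4] reads

$$\tilde z^k=\mathcal S\Big(-\sum_{i=1}^k\varepsilon^i\psi^i\big(z^1(\varepsilon),\dots,z^{i-1}(\varepsilon)\big)\Big),\qquad z^k(\varepsilon)=\frac{\tilde z^k-\tilde z^{k-1}}{\varepsilon^k}.\tag{2.2}$$

Assume that $F$ is analytic. Then $G(h,\varepsilon)=\sum_{i,j}\varepsilon^jG_{ij}(h,\dots,h)$, where $G_{ij}$ is bounded and $i$-linear and $G_{00}$, $G_{10}$ vanish, and the series

$$a(\tau,\varepsilon):=\beta\sum_{i,j}\|G_{ij}\|\tau^i\varepsilon^j$$

converges near the origin. Since $a(\rho,0)=O(\rho^2)$, we can fix $\rho,\bar\varepsilon>0$ such that:

- the expansion of $G$ is valid for $\|h\|\le\rho$, $|\varepsilon|\le\bar\varepsilon$, and $a(\rho,\bar\varepsilon)\le\rho$;
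- $\mathcal O$ contains the closed ball of radius $\rho/\beta$;
- for $\varepsilon\le\bar\varepsilon$, no solution other than $z(\varepsilon)$ lies within distance $\rho$ of $z^0$.

Let $\sum_{k\ge1}\tau_k\varepsilon^k$ be the formal solution of $\tau=a(\tau,\varepsilon)$. Its coefficients are nonnegative.

**Theorem 2.1** *Let $z^0$ be SR and $F$ analytic. For $0<\varepsilon\le\bar\varepsilon$, (2.2) defines all the coefficients, $\|z^k(\varepsilon)\|\le\tau_k\le\rho\bar\varepsilon^{-k}$, and*

$$z(\varepsilon)=z^0+\sum_{k\ge1}\varepsilon^kz^k(\varepsilon),\qquad\|z(\varepsilon)-\tilde z^k\|\le\rho\,(\varepsilon/\bar\varepsilon)^{k+1}.$$

**Proof** We use Cauchy's method of majorants. Put $s_k:=\sum_{i\le k}\tau_i\bar\varepsilon^i$. For $i\le k$, $\tau_i$ is the coefficient of $\varepsilon^i$ in $a(\sum_{l<k}\tau_l\varepsilon^l,\varepsilon)$. Hence $s_k\le a(s_{k-1},\bar\varepsilon)$, and $s_k\le\rho$ by induction.

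Suppose that $\|z^i(\varepsilon)\|\le\tau_i$ for $1\le i<k$. Comparison term by term gives $\beta\|\psi^i\|\le\tau_i$ for $i\le k$. The argument of $\mathcal S$ in (2.2) therefore has norm at most $\rho/\beta$, so $\tilde z^k$ is defined. The Lipschitz property gives $\|z^k(\varepsilon)\|\le\beta\|\psi^k\|\le\tau_k$.

Thus $h:=\sum_{k\ge1}\varepsilon^kz^k(\varepsilon)$ converges absolutely, $\|h\|\le\rho$, and the tail satisfies the stated bound. As $a(\rho,\bar\varepsilon)<\infty$, we may rearrange the series to obtain $\sum\varepsilon^k\psi^k=G(h,\varepsilon)$. Passing to the limit in (2.2) gives $z^0+h=\mathcal S(-G(h,\varepsilon))$. So $z^0+h$ solves (2.1), and equals $z(\varepsilon)$. $\square$

**Remark 2.1** The bounds $\tau_k$ are attained for $Z=E=\mathbb R$, $N=0$, $z^0=0$ and $F(z,\varepsilon)=(z-a(z,\varepsilon))/\beta$.

## 3 The nonpolyhedral case: sharp remainder exponents

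### 3.1 Statement of the results and reduction to the projection

Let $X,E_1$ be Banach spaces, $Y$ a finite dimensional Euclidean space, and $K\subset Y$ a closed convex cone. Its dual is $K^*:=\{\mu:\langle\mu,y\rangle\ge0\ \forall y\in K\}$. We take

$$Z=X\times Y,\quad E=E_1\times Y,\quad F=(F_1,F_2),\quad N(x,y)=\{0\}\times N_K(y).$$

Then (2.1) becomes

$$F_1(z,p)=0,\quad y\in K,\quad F_2(z,p)\in K^*,\quad\langle y,F_2(z,p)\rangle=0.\tag{3.1}$$

Section 3.1 of [4] treats the case where $K$ is an orthant. We write $z^0=(x^0,y^0)$ and call $\mu^0:=F_2(z^0,0)$ the multiplier.

Let $\mathbb S^n$ be the space of symmetric matrices with the trace scalar product, and $\mathbb S^n_+$ the semidefinite cone. The cone $K$ is *spectrahedral* if, up to a linear isomorphism, $Y$ is a subspace of $\mathbb S^n$ containing a positive definite matrix and $K=Y\cap\mathbb S^n_+$. It is *homogeneous* if it is pointed, has nonempty interior, and its linear automorphisms act transitively on this interior. It is *symmetric* if, in addition, it is self-dual for some scalar product. We consider the hypothesis

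$$K\text{ is spectrahedral, and }\mu^0\in\operatorname{ri}\big(K^*\cap(M^\sharp)^\perp\big)\text{ for some }M^\sharp\in K.\tag{E}$$

Strict complementarity is the case $M^\sharp=y^0$.

**Remark 3.1** In a spectrahedral cone, each matrix lies in the relative interior of the face exposed by the projector onto its kernel. So (E) holds for every $\mu^0\in K^*$ when both $K$ and $K^*$ are spectrahedral. This is the case for homogeneous cones, by Proposition 3.2 below and because the dual of a homogeneous cone is homogeneous [16]. It is also the case for the semidefinite matrices with a given chordal sparsity pattern, and for the dual of that cone, which is defined by the semidefiniteness of the clique submatrices [9].

When it exists, we write

$$z'(p):=\lim_{\varepsilon\downarrow0}\frac{z(\varepsilon p)-z^0}{\varepsilon},\qquad r(p):=z(p)-z^0-z'(p).$$

**Theorem 3.1** *Let $F$ be $C^2$ and let $z^0$ be an SR solution of (3.1).*

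(i) *If (E) holds, then $z'(p)$ exists for all $p$, and $r(p)=O(|p|^{5/4})$ as $p\to0$.*

(ii) *If $K$ is homogeneous, then (i) applies, and $r(\varepsilon p)=O(\varepsilon^{4/3})$ as $\varepsilon\downarrow0$ for each fixed $p$.*

(iii) *If $K$ is homogeneous and strict complementarity holds, then $r(p)=O(|p|^2)$.*

**Theorem 3.2** *The exponents in (i) and (ii) are optimal, already when (3.1) is the optimality system of a strongly convex quadratic function on $K$ whose linear term depends affinely on the parameter.*

(i) *On some homogeneous cone of dimension 11 there is such a problem with*

$$\limsup_{p\to0}|p|^{-5/4}\|r(p)\|>0.$$

(ii) *On every homogeneous cone that is not symmetric there is such a problem, with a scalar parameter, for which*

$$z(\varepsilon)=z^0+\varepsilon z^1+\varepsilon^{4/3}w+O(\varepsilon^{5/3}),\qquad w\ne0.$$

The proof of Theorem 3.1 first reduces the question to the projection onto $K$. We then rescale the primal and dual variables by powers of $t=\sqrt\varepsilon$, so that their complementarity system has a limit at $t=0$. Comparison with one solution of the limit system gives the exponent $5/4$. The limit system may have many solutions, and on a homogeneous cone a careful choice among them gives $4/3$.

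Let $\Lambda$ be a linear isomorphism from $Y$ onto another Euclidean space. Replacing $(y,F_2,K)$ by $(\Lambda y,(\Lambda^*)^{-1}F_2,\Lambda K)$ gives an equivalent equation, and preserves SR and the other hypotheses. We use such changes of variables freely.

Let $P$ be the projection onto $K$ and $u^0:=y^0-\mu^0$, so that $P(u^0)=y^0$. Let $P'(h)$ denote the directional derivative of $P$ at $u^0$. The next lemma is in the spirit of [11].

**Lemma 3.1** *Let $F$ be $C^2$, $z^0$ be SR and $1<\theta\le\theta'\le2$. Assume that*

$$P(u^0+h)=y^0+P'(h)+O(|h|^\theta).\tag{3.2}$$

*Then $z'$ exists and $r(p)=O(|p|^\theta)$. If, for each fixed $h$, the remainder of (3.2) at $\varepsilon h$ is $O(\varepsilon^{\theta'})$, then $r(\varepsilon p)=O(\varepsilon^{\theta'})$ for each fixed $p$.*

**Proof** System (3.1) is equivalent to $R(z,p)=0$, where

$$R=(R_1,R_2):=\big(F_1,\ y-P(y-F_2)\big).$$

For $(z,p)$ near $(z^0,0)$, the point $\hat z:=(x,y-R_2(z,p))$ satisfies

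$$F(\hat z,p)+N(\hat z)\ni F(\hat z,p)-F(z,p)+R(z,p).$$

Both the right hand side and $\hat z-z$ are $O(\|R(z,p)\|)$. Robinson's theorem gives

$$\|z-z(p)\|\le C\|R(z,p)\|.\tag{3.3}$$

Let $DF_i$ be the derivative of $F_i$ at $(z^0,0)$. For $d=(d_x,d_y)$ set

$$R'(d,p):=\big(DF_1(d,p),\ d_y-P'(d_y-DF_2(d,p))\big).$$

This mapping is Lipschitz and positively homogeneous. By (3.2),

$$R(z^0+d,p)=R'(d,p)+O\big((\|d\|+|p|)^\theta\big).\tag{3.4}$$

Let $|p|=1$ and $d_\varepsilon:=(z(\varepsilon p)-z^0)/\varepsilon$, which is bounded uniformly in $p$. By (3.4), $R'(d_\varepsilon,p)=O(\varepsilon^{\theta-1})$. For $0<\sigma\le\varepsilon$, (3.4) then gives $R(z^0+\sigma d_\varepsilon,\sigma p)=O(\sigma\varepsilon^{\theta-1})$. By (3.3),

$$\|d_\varepsilon-d_\sigma\|=O(\varepsilon^{\theta-1}),$$

uniformly in $p$ and $\sigma$. So $d_\sigma$ has a limit $z'(p)$, and letting $\sigma\downarrow0$ proves the first assertion.

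Moreover $R'(z'(p),p)=0$. Under the additional assumption this gives $R(z^0+\varepsilon z'(p),\varepsilon p)=O(\varepsilon^{\theta'})$, and we conclude by (3.3). $\square$

### 3.2 Spectrahedral cones

Assume (E), with $K=Y\cap\mathbb S^n_+$. Let $M^\circ\in Y$ be positive definite, and let $\pi$ be the orthogonal projection from $\mathbb S^n$ onto $Y$. The cone $\pi\mathbb S^n_+$ is closed, because $\langle\pi S,M^\circ\rangle\ge c|S|$ for $S\succeq0$. Its dual in $Y$ is $K$, so $K^*=\pi\mathbb S^n_+$.

The following use of exposed faces is due to Drusvyatskiy, Pataki and Wolkowicz [6]. The face in (E) is the image under $\pi$ of $\{S\succeq0:SM^\sharp=0\}$. Linear maps commute with relative interiors, so $\mu^0=\pi S$ for some $S\succeq0$ with range $\ker M^\sharp$.

Since $\langle y^0,S\rangle=0$, the ranges of $y^0$ and $S$ are orthogonal. Hence some invertible $Q$ turns $Qy^0Q^T$ and $Q^{-T}SQ^{-1}$ into coordinate projectors with disjoint supports. We make the change of variables $M\mapsto QMQ^T$. There is then a partition $I_0,I_1,I_2$ of the coordinates, with projectors $\Pi_0,\Pi_1,\Pi_2$, such that

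$$y^0=\Pi_0,\qquad\mu^0=\pi\Pi_2,\qquad\ker M^\sharp=\operatorname{range}\Pi_2.\tag{3.5}$$

For $0\le m\le4$, let $\mathbb S_m$ consist of the symmetric matrices supported on the blocks $I_i\times I_j$ with $i+j=m$. Let $M_{[m]}$ be the component of $M$ in $\mathbb S_m$. Put $Y^{(-1)}:=\{0\}$ and

$$Y^{(m)}:=Y\cap(\mathbb S_0+\dots+\mathbb S_m),\qquad Y_m:=Y^{(m)}\cap(Y^{(m-1)})^\perp.$$

Thus $Y$ is the orthogonal sum of $Y_0,\dots,Y_4$, and we write $U=\sum U_m$ accordingly. By (3.5), $y^0\in Y_0$ and $\mu^0\in Y_4$. Define

$$\Theta_tU:=\sum_mt^mU_m,\qquad D_t:=\Pi_0+t\Pi_1+t^2\Pi_2,$$

$$\mathcal A_tU:=D_t^{-1}(\Theta_tU)D_t^{-1}=\sum_{k\le m}t^{m-k}(U_m)_{[k]}.$$

The last expression is polynomial in $t$, and defines $\mathcal A_0$. The operator $\mathcal A_0$ is injective, since $(U_m)_{[m]}=0$ implies $U_m\in Y^{(m-1)}\cap Y_m$. Put

$$K_t:=\{U\in Y:\mathcal A_tU\succeq0\},$$

so that $K_t=\Theta_t^{-1}K$ for $t>0$.

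By (3.5), $M^\sharp\in Y^{(2)}$. Therefore $e:=y^0+M^\sharp_2+M^\circ_4$ satisfies

$$\mathcal A_0e=\Pi_0+\Pi_1M^\sharp\Pi_1+\Pi_2M^\circ\Pi_2\succ0.$$

It follows that, for small $s,t\ge0$, the cone $K_t$ contains a fixed ball centered at $e$, and

$$U\in K_t\ \Longrightarrow\ U+C|t-s|\,|U|\,e\in K_s.\tag{3.6}$$

For $h\in Y$ and $t\ge0$, consider the system

$$\begin{cases}U\in K_t,\quad V\in K_t^*,\quad\langle U,V\rangle=0,\\ U_0=y^0+t^2h_0+t^4V_0,\qquad U_1=th_1+t^2V_1,\\ U_2-V_2=h_2,\\ V_3=-th_3+t^2U_3,\qquad V_4=\mu^0-t^2h_4+t^4U_4.\end{cases}\tag{3.7}$$

We call it the *limit system* when $t=0$. For $t>0$, set $M:=\Theta_tU$ and $\Sigma:=t^4\Theta_t^{-1}V$. Then (3.7) states that $M\in K$ and $\Sigma\in K^*$ are orthogonal and $M-\Sigma=u^0+t^2h$. By Moreau's decomposition it has a unique solution, and

$$P(u^0+t^2h)=M=y^0+t^2(h_0+h_1+U_2)+t^3(V_1+U_3)+t^4(V_0+U_4).\tag{3.8}$$

**Proposition 3.1** *The limit system has solutions, and each solution $(U',V')$ satisfies $P'(h)=h_0+h_1+U'_2$. Moreover (3.2) holds with $\theta=5/4$.*

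**Proof** Let $h$ range over a bounded set, and let $(U,V)$ solve (3.7) for small $t>0$. We first show that $(U,V)$ is uniformly bounded. Projections are nonexpansive, so $M-y^0$ and $\Sigma-\mu^0$ are $O(t^2)$. Hence

$$\langle M,\mu^0\rangle+\langle y^0,\Sigma\rangle=-\langle M-y^0,\Sigma-\mu^0\rangle=O(t^4),$$

and both terms on the left are nonnegative. Consequently the quantities

$$\operatorname{tr}\mathcal A_tU=\langle\Pi_0,M\rangle+t^{-2}\langle\Pi_1,M-y^0\rangle+t^{-4}\langle\mu^0,M\rangle,$$

$$\langle e,V\rangle=t^{-4}\langle y^0,\Sigma\rangle+t^{-2}\langle M_2^\sharp,\Sigma-\mu^0\rangle+\langle M_4^\circ,\Sigma\rangle$$

are bounded. The first controls $|U|$, because $\mathcal A_tU\succeq0$ and $\mathcal A_0$ is injective. The second controls $|V|$, because $K_t$ contains a fixed ball centered at $e$.

For each $h$, let $(\bar U,\bar V)$ be a cluster point of $(U,V)$ as $t\downarrow0$. It solves the limit system; the inclusion $\bar V\in K_0^*$ follows from (3.6).

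Now let $(U',V')$ be any solution of the limit system. Set $\Delta U:=U-U'$, $\Delta V:=V-V'$ and

$$\gamma:=\langle U,V'\rangle+\langle U',V\rangle,\quad\delta:=|\Delta V_0|+|\Delta U_2|+|\Delta U_4|,\quad\eta:=|\Delta V_1|+|\Delta U_3|.$$

By (3.7),

$$\Delta U_0,\Delta V_4=O(t^2),\qquad\Delta U_1,\Delta V_3=O(t),\qquad\Delta V_2=\Delta U_2.\tag{3.9}$$

Expanding $-\gamma=\langle\Delta U,\Delta V\rangle$ in the five components gives

$$\gamma+|\Delta U_2|^2\le C(t^2\delta+t\eta).\tag{3.10}$$

By (3.6), $\gamma\ge-Ct$. Thus $|\Delta U_2|\le Ct^{1/2}$, where $C$ depends on $(U',V')$ only through a bound on its norm. With (3.8), this identifies $P'(h)$.

The pairs $(\bar U,\bar V)$ are bounded uniformly for $|h|=1$. Taking $(U',V')=(\bar U,\bar V)$, we obtain $P(u^0+t^2h)=y^0+t^2P'(h)+O(t^{5/2})$ uniformly for $|h|=1$. $\square$

Theorem 3.1(i) follows from Proposition 3.1 and Lemma 3.1.

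### 3.3 Homogeneous cones

We first recall the matrix realization of these cones.

**Proposition 3.2** (Ishi [10]; see also [8, Section 3.2]) *Every homogeneous cone is linearly isomorphic to a cone $K=Y\cap\mathbb S^n_+$ of the following form. Here $n=n_1+\dots+n_\ell$, and $Y$ consists of the symmetric block matrices with $M_{lk}\in\mathcal M_{lk}$ for $k\le l$. The $\mathcal M_{lk}$ are linear spaces of $n_l\times n_k$ matrices such that $\mathcal M_{kk}=\mathbb R\,\mathrm{Id}$, $AA^T\in\mathbb R\,\mathrm{Id}$ for all $A\in\mathcal M_{lk}$, and*

$$\mathcal M_{lk}\mathcal M_{kj}\subset\mathcal M_{lj},\qquad\mathcal M_{lj}\mathcal M_{kj}^T\subset\mathcal M_{lk}\qquad(j<k<l).$$

Let $K$ be of this form, and let $\mathcal T$ be the algebra of block lower triangular matrices with blocks in the $\mathcal M_{lk}$. The conditions give $TT^T\in Y$ for $T\in\mathcal T$. Every $M\in Y$ can be written $L+L^T$, with $L\in\mathcal T$ and $|L|\le|M|$. By polarization,

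$$TMT^T=(TL)T^T+T(TL)^T\in Y.$$

So $M\mapsto TMT^T$ maps $K$ into $K$, and it is an automorphism when $T$ is invertible. Its adjoint is $\Sigma\mapsto\pi(T^T\Sigma T)$.

The next lemma is a form of the known triangular description of the boundary of $K$ (see [7], [8]). Applied to a positive definite $M$, it also shows that every cone of the above form is homogeneous.

**Lemma 3.2** *Let $M\in K$ and $\Sigma\in K^*$ be orthogonal. There are an invertible $T\in\mathcal T$ and a partition $I_0,I_1,I_2$ into unions of blocks such that $T^{-1}MT^{-T}=\Pi_0$ and $\pi(T^T\Sigma T)=\Pi_2$.*

**Proof** We apply such transformations successively. If a diagonal block of $M$ vanishes, so do its block row and column. The same holds for $\Sigma$, since $K^*=\pi\mathbb S^n_+$, and $\pi$ acts block by block and preserves the traces of diagonal blocks.

For $k=1,\dots,\ell$ in turn, if $M_{kk}\ne0$, take for $T$ the identity completed by the blocks $T_{lk}=M_{lk}M_{kk}^{-1}$, $l>k$. This is block Gaussian elimination, and it makes $M$ diagonal. A diagonal scaling gives $M=\Pi_0$. By orthogonality, the rows and columns of $\Sigma$ indexed by $I_0$ now vanish.

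For $l=\ell,\dots,1$ in turn, if $\Sigma_{ll}\ne0$, take the identity completed by the blocks $T_{lk}=-\Sigma_{ll}^{-1}\Sigma_{lk}$, $k<l$. This clears block row $l$ of $\Sigma$ to the left of the diagonal and leaves the lower rows unchanged. It fixes $M$, because $T\Pi_0=\Pi_0$. A last diagonal scaling outside $I_0$ gives $\Sigma=\Pi_2$. $\square$

We also need a square root error bound, of the kind studied by Sturm [13].

**Lemma 3.3** *Let $\mathcal K\subset Y$ be a spectrahedral cone, $a\in\mathcal K$, and $\mathcal L$ a subspace of $Y$. Let $(b,w)$ range over a bounded set, with $b\pm w\in\mathcal K$. Then there is $w'\in\mathcal L$ such that*

$$a\pm w'\in\mathcal K,\qquad|w-w'|\le C\omega,\quad\text{where }\omega:=|b-a|^{1/2}+\operatorname{dist}(w,\mathcal L),$$

*and $C$ is independent of $(b,w)$.*

**Proof** We may work in a matrix representation of $\mathcal K$. Let $Q$ be the projector onto the range of $a$, and $\mathcal R$ the space of symmetric matrices $M$ with $QMQ=M$. From $-b\preceq w\preceq b$ we get

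$$|\xi^Tw\zeta|^2\le(\xi^Tb\xi)(\zeta^Tb\zeta)\quad\text{for all }\xi,\zeta.$$

Taking $\xi\in\ker a$ shows that $\operatorname{dist}(w,\mathcal R)\le C|b-a|^{1/2}$. Since $\mathcal R$ and $\mathcal L$ are finite dimensional subspaces, some $w''\in\mathcal R\cap\mathcal L$ satisfies $|w-w''|\le C\omega$. As $a$ is positive definite on its range,

$$\pm w''\preceq QbQ+C\omega Q\preceq(1+C'\omega)\,a.$$

Take $w':=w''/(1+C'\omega)$. $\square$

**Proof of Theorem 3.1(ii) and (iii)** By Proposition 3.2 and Lemma 3.2, we may assume that $y^0=\Pi_0$ and $\mu^0=\Pi_2$. Section 3.2 applies with $M^\sharp=\Pi_0+\Pi_1$ and $M^\circ=\mathrm{Id}$, and we keep its notation.

Now $Y_m=Y\cap\mathbb S_m$ and $\Theta_tU=D_tUD_t$. Thus $K_t=K$ for all $t\ge0$, and both terms of $\gamma$ are nonnegative. Also $|V|\le\operatorname{tr}V$ on $K^*$, because $\mathrm{Id}-V/|V|\in K$ for $V\neq 0$. The same bound holds on $K\subset K^*$.

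Call a solution $(U',V')$ of the limit system *admissible* if its components of even index are those of $(\bar U,\bar V)$. Admissible pairs have the same traces as $(\bar U,\bar V)$, so they are bounded uniformly for $|h|\le1$. The number $\delta$ is the same for all of them.

*Step 1: every admissible pair satisfies*

$$\delta^2\le C(t^2\delta+t\eta).\tag{3.11}$$

Let $A\in K$, $B\in K^*$ and $L\in\mathcal T$. The polynomial $s\mapsto\langle(\mathrm{Id}+sL)A(\mathrm{Id}+sL)^T,B\rangle$ is nonnegative. Its discriminant gives

$$|\operatorname{tr}(LAB)|^2\le\langle A,B\rangle\,\langle LAL^T,B\rangle.$$

Applying this to $(U',V')$, $(U,V')$ and $(U',V)$, we obtain

$$|\operatorname{tr}(L\,\Delta U\,V')|+|\operatorname{tr}(L\,U'\Delta V)|\le C|L|\sqrt\gamma.\tag{3.12}$$

Since $V'_3=0$ and $V'_4=\Pi_2$,

$$\Pi_2\,\Delta U\,V'\,\Pi_2=\Delta U_4+O(|\Delta U_2|).$$

Choose $L\in\mathcal T$ with $L+L^T=\Delta U_4$. Then $L=\Pi_2L\Pi_2$ and $2\operatorname{tr}(L\Delta U_4)=|\Delta U_4|^2$. So (3.12) yields

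$$|\Delta U_4|\le C(\sqrt\gamma+|\Delta U_2|).$$

Likewise, since $U'_0=\Pi_0$ and $U'_1=0$,

$$\Pi_0\,U'\Delta V\,\Pi_0=\Delta V_0+O(|\Delta V_2|).$$

The choice $L+L^T=\Delta V_0$ gives the same bound for $|\Delta V_0|$. Therefore $\delta^2\le C(\gamma+|\Delta U_2|^2)$, and (3.11) follows from (3.10). The constant is uniform for $|h|\le1$.

*Step 2: proof of (iii).* The matrix $\Pi_1$ belongs to $K^*\cap(y^0)^\perp$. Under strict complementarity, $\Pi_2-s\Pi_1\in K^*$ for small $s>0$. Taking the scalar product with $\Pi_1\in K$ gives $\Pi_1=0$. Thus $Y_1=Y_3=\{0\}$ and $\eta=0$, so $\delta=O(t^2)$ by (3.11). By (3.8), (3.2) holds with $\theta=2$, and Lemma 3.1 gives (iii).

*Step 3: proof of (ii).* Fix $h$. The constants may now depend on $h$. Write

$$U^{\rm ev}:=U_0+U_2+U_4,\qquad U^{\rm od}:=U_1+U_3,$$

and similarly for the other matrices. The self-adjoint map $\Theta_{-1}$ preserves $K$, hence also $K^*$. Therefore

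$$U^{\rm ev}\pm U^{\rm od}\in K,\quad V^{\rm ev}\pm V^{\rm od}\in K^*,\quad\bar U^{\rm ev}\in K,\quad\bar V^{\rm ev}\in K^*.$$

By (3.9), $|U^{\rm ev}-\bar U^{\rm ev}|$ and $|V^{\rm ev}-\bar V^{\rm ev}|$ are at most $\delta+Ct^2$. Also $\operatorname{dist}(U^{\rm od},Y_3)$ and $\operatorname{dist}(V^{\rm od},Y_1)$ are $O(t)$.

Both $K$ and $K^*$ are spectrahedral. We apply Lemma 3.3 with $(\mathcal K,a,\mathcal L)=(K,\bar U^{\rm ev},Y_3)$ and with $(K^*,\bar V^{\rm ev},Y_1)$. This gives $W\in Y_3$ and $W'\in Y_1$ such that

$$U':=\bar U^{\rm ev}+W\in K,\qquad V':=\bar V^{\rm ev}+W'\in K^*,$$

$$|U^{\rm od}-W|+|V^{\rm od}-W'|\le C(\sqrt\delta+t).$$

Since $Y_1\perp Y_3$ and $\bar U_1=\bar V_3=0$, we have

$$\langle U',V'\rangle=\langle\bar U^{\rm ev},\bar V^{\rm ev}\rangle=\langle\bar U,\bar V\rangle=0.$$

So $(U',V')$ is admissible, and for this pair $\eta\le C(\sqrt\delta+t)$. As $\delta$ is bounded, (3.11) becomes

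$$\delta^2\le C(t^2+t\sqrt\delta),$$

whence $\delta=O(t^{2/3})$. By (3.8),

$$P(u^0+t^2h)=y^0+t^2P'(h)+O(t^{8/3}).$$

We conclude by Lemma 3.1 with $\theta=5/4$ and $\theta'=4/3$. $\square$

### 3.4 Optimality of the exponents

**Proof of Theorem 3.2(i)** Let

$$Y:=\{M\in\mathbb S^5:M_{21}=M_{41}=M_{42}=M_{43}=0\},\qquad K:=Y\cap\mathbb S^5_+.$$

This space has dimension 11 and satisfies the conditions of Proposition 3.2 with blocks of size one. So $K$ is homogeneous. Take $I_0=\{3\}$, $I_1=\{4,5\}$, $I_2=\{1,2\}$, $u^0=\Pi_0-\Pi_2$ and $F(y,p)=y-u^0-p$. Then $z(p)=P(u^0+p)$.

Let $e_1,\dots,e_5$ be the standard basis, $e_\pm:=e_1\pm e_2$, and $[v]:=vv^T$. For small $s>0$ put

$$\begin{aligned}U&:=[e_++e_3]+[e_-+e_5],&V&:=\pi\big((1-s^2)[e_+-2e_3]+[e_4-2se_5+se_-]\big),\\ U'&:=[e_++e_3]+[e_-]+[e_5+se_4],&V'&:=\pi\big([e_+-2e_3]+[e_4-se_5]\big).\end{aligned}$$

Both pairs lie in $K\times K^*$. In each line the vectors on the left are orthogonal to those on the right, so $\langle U,V\rangle=\langle U',V'\rangle=0$. Reading off the entries, we find

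$$U_0=U'_0=\Pi_0,\quad U_1=U'_1=0,\quad V_3=O(s^2),\quad V'_3=0,\quad V_4=V'_4=\Pi_2.$$

The components of index 2 are as follows.

| entry | $(3,1)$ and $(3,2)$ | $(4,4)$ | $(5,4)$ | $(5,5)$ |
|---|---|---|---|---|
| $U_2-V_2$ | $3-2s^2$ | $-1$ | $2s$ | $1-4s^2$ |
| $U'_2-V'_2$ | $3$ | $s^2-1$ | $2s$ | $1-s^2$ |

Set $t=s^2$ and define $h$ by the equations in (3.7). Then $h$ stays bounded as $s\downarrow0$, and $P(u^0+t^2h)=\Theta_tU$ has a zero $(5,4)$ entry.

Let $h'$ be obtained from $h$ by replacing $h_2$ with $U'_2-V'_2$. Then $(U',V')$ solves the limit system for $h'$. By Proposition 3.1, the $(5,4)$ entry of $P'(h')$ is $s$. Since $h-h'=O(s^2)$ and $P'$ is nonexpansive, that of $P'(h)$ is $s+O(s^2)$.

For $p=t^2h$ we thus have $|p|=O(s^4)$, while the $(5,4)$ entry of $r(p)$ is $-s^5+O(s^6)$. $\square$

For the second assertion we start with the dual Vinberg cone

$$\mathcal C:=\left\{(a_1,a_2,a_3,b_1,b_2)\in\mathbb R^5:\begin{pmatrix}a_1&0&b_1\\0&a_2&b_2\\b_1&b_2&a_3\end{pmatrix}\succeq0\right\},$$

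where $\mathbb R^5$ has its standard scalar product. It is the sum of two $2\times2$ semidefinite cones. Hence $\mathcal C^*$ is the image under $(a,b)\mapsto(a,2b)$ of

$$\mathcal C':=\left\{(a,b):\begin{pmatrix}a_i&b_i\\b_i&a_3\end{pmatrix}\succeq0,\ i=1,2\right\}.$$

**Lemma 3.4** *For $u_\varepsilon:=(-1,0,1,3\varepsilon,\varepsilon)$ we have*

$$P_{\mathcal C}(u_\varepsilon)=(0,\varepsilon^{4/3},1,\varepsilon,\varepsilon)+O(\varepsilon^{5/3}).$$

*Consequently $P_{\mathcal C^*}(-u_\varepsilon)=P_{\mathcal C}(u_\varepsilon)-u_\varepsilon$ has the same term in $\varepsilon^{4/3}$.*

**Proof** Where $a_1,a_2>0$, the cone is defined by the convex inequality $\phi:=b_1^2/a_1+b_2^2/a_2-a_3\le0$. It suffices to solve there

$$\phi=0,\qquad(a,b)+\lambda\nabla\phi=u_\varepsilon,\qquad\lambda\ge0.$$

The third component gives $a_3=1+\lambda$. Put

$$a_1=\varepsilon^2\xi_1,\quad a_2=\varepsilon^{4/3}\xi_2,\quad b_i=\varepsilon\zeta_i,\quad\lambda=\varepsilon^2\nu,\quad s=\varepsilon^{2/3}.$$

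The other equations become

$$\frac{\nu\zeta_1^2}{\xi_1^2}=1+s^3\xi_1,\qquad\frac{\zeta_1^2}{\xi_1}+s\frac{\zeta_2^2}{\xi_2}=1+s^3\nu,\qquad\zeta_1\Big(1+\frac{2\nu}{\xi_1}\Big)=3,$$

$$\zeta_2\Big(1+\frac{2s\nu}{\xi_2}\Big)=1,\qquad\xi_2^3=\nu\zeta_2^2.$$

For $s=0$ they hold when all five unknowns equal 1. In the homogeneous linearized system at that point, the first two equations give $\dot\nu=\dot\xi_1=2\dot\zeta_1$. The third then gives $\dot\zeta_1=0$, and the last two give $\dot\zeta_2=\dot\xi_2=0$. By the implicit function theorem there is a solution with all unknowns equal to $1+O(s)$. $\square$

Say that a cone $\mathcal K\subset\mathbb R^5$ is a *retract* of $K$ if there are linear maps $\iota:\mathbb R^5\to Y$ and $\chi:Y\to\mathbb R^5$ with

$$\chi\iota=\mathrm{id},\qquad\iota\mathcal K\subset K,\qquad\chi K\subset\mathcal K.$$

Case 3 in the next proof is a version of Vinberg's criterion for self-duality [17], for which we give a direct argument.

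**Lemma 3.5** *A homogeneous cone that is not symmetric has $\mathcal C$ or $\mathcal C^*$ as a retract.*

**Proof** Use the form of Proposition 3.2 and write $M_{kk}=x_k\mathrm{Id}$. On $\mathcal M_{lk}$ put $(A|B):=\operatorname{tr}(AB^T)/n_l$, so that $AB^T+BA^T=2(A|B)\mathrm{Id}$. For $j\le k\le l$, $A,A'\in\mathcal M_{kj}$ and $B,B'\in\mathcal M_{lk}$, it follows that

$$(BA|B'A)=(A|A)(B|B'),\qquad(BA|BA')=(B|B)(A|A').\tag{3.13}$$

*Case 1: for some $j<k<l$ and some unit $B\in\mathcal M_{lk}$, $B\mathcal M_{kj}\ne\mathcal M_{lj}$.* Choose a unit $D\in\mathcal M_{lj}$ orthogonal to $B\mathcal M_{kj}$. Set

$$\chi M:=\big(x_j,x_k,x_l,(M_{lj}|D),(M_{lk}|B)\big).$$

Let $\iota(a,b)$ have $(x_j,x_k,x_l)=a$, $M_{lj}=b_1D$, $M_{lk}=b_2B$, and all other blocks on or below the diagonal zero.

For $a_1,a_2>0$, eliminating the blocks $j,k$ of $\iota(a,b)$ leaves the Schur complement $(a_3-b_1^2/a_1-b_2^2/a_2)\mathrm{Id}$. By continuity, $\iota\mathcal C\subset K$.

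Let $Q_1,Q_2,Q_3$ be the block columns whose only nonzero blocks are $D^T,B^T,\mathrm{Id}$, in positions $j,k,l$ respectively. For $M\in K$, the $3\times3$ matrix with entries $\operatorname{tr}(Q_i^TMQ_{i'})/n_l$ is positive semidefinite. Its $(2,1)$ entry is $(BM_{kj}|D)=0$, and its other entries are the components of $\chi M$. Thus $\chi K\subset\mathcal C$.

*Case 2: for some $j<k<l$ and some unit $A\in\mathcal M_{kj}$, $\mathcal M_{lk}A\ne\mathcal M_{lj}$.* Choose a unit $D\in\mathcal M_{lj}$ orthogonal to $\mathcal M_{lk}A$. Then $DA^T$ belongs to $\mathcal M_{lk}$ and is orthogonal to it, so $DA^T=0$. Set

$$\chi M:=\big(x_k,x_l,x_j,(M_{kj}|A),(M_{lj}|D)\big),$$

and define $\iota$ by $(x_k,x_l,x_j)=a$, $M_{kj}=b_1A$, $M_{lj}=b_2D$.

For $a_3>0$, eliminating block $j$ leaves a block diagonal matrix with blocks $(a_i-b_i^2/a_3)\mathrm{Id}$. Hence $\iota\mathcal C'\subset K$. The argument of Case 1, applied to the pairs $(A^T,\mathrm{Id})$ and $(D^T,\mathrm{Id})$, gives $\chi K\subset\mathcal C'$. So $\mathcal C'$, and therefore $\mathcal C^*$, is a retract of $K$.

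*Case 3: neither case occurs.* We show that $K$ is self-dual for the scalar product

$$(M|M'):=\sum_kx_kx'_k+2\sum_{k<l}(M_{lk}|M'_{lk}).$$

By Lemma 3.2, $K$ is generated by the matrices $vv^T$, where $v$ is a block column of an element of $\mathcal T$. By the same lemma, the linear forms nonnegative on $K$ are generated by the forms $M\mapsto\operatorname{tr}(wMw^T)$, where $w$ is a block row of an element of $\mathcal T$.

Call a column $v$ of index $j$ and a row $w$ of index $l\ge j$ *associated* if their blocks vanish outside $[j,l]$ and, for some unit $H\in\mathcal M_{lj}$,

$$(v_k|v_k)=(w_k|w_k)=:\nu_k,\qquad w_kv_k=\nu_kH\qquad(j\le k\le l).\tag{3.14}$$

Every nonzero column has an associated row. Let $v_l$ be its last nonzero block, and take $H=v_l/\sqrt{\nu_l}$ and $w_l=\sqrt{\nu_l}\,\mathrm{Id}$. Put $w_k=0$ when $v_k=0$. For the remaining $k$, solve $w_kv_k=\nu_kH$. This is possible for $k=j$ because $v_j$ is scalar, and for $j<k<l$ because Case 2 does not occur. The equality of norms follows from (3.13).

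In the same way every nonzero row has an associated column. One starts from its first nonzero block $w_j$, takes $H=w_j/\sqrt{\nu_j}$, and uses that Case 1 does not occur.

Let $v,w$ be associated, $k<i$ and $A\in\mathcal M_{ik}$. If $\nu_k\nu_i\ne0$, then (3.13) and (3.14) give

$$(w_iA|w_k)=(w_iAv_k|H)=(Av_k|v_i)=(A|v_iv_k^T).$$

Otherwise the first and last expressions both vanish. Summing over the blocks, we obtain

$$\operatorname{tr}(wMw^T)=n_l\,(M|vv^T)\qquad(M\in Y).$$

The generators of $K$ and of its dual therefore coincide up to positive factors, so $K$ is symmetric. $\square$

**Proof of Theorem 3.2(ii)** Let $\mathcal K\in\{\mathcal C,\mathcal C^*\}$ be a retract of $K$. Put $c_\varepsilon:=u_\varepsilon$ in the first case and $c_\varepsilon:=-u_\varepsilon$ in the second. Consider

$$\min\ \tfrac12|\chi y-c_\varepsilon|^2+\tfrac12|y-\iota\chi y|^2;\quad y\in K.$$

The cost is a strongly convex quadratic function, so the optimality system is SR. The point $\iota P_{\mathcal K}(c_\varepsilon)$ belongs to $K$ and minimizes both terms on $K$, so it is the solution. Since $\iota$ is injective, Lemma 3.4 gives the result. $\square$

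**Remark 3.2** Strong semismoothness of $P$ implies (3.2) with $\theta=2$. By Lemma 3.1 and Theorem 3.2(ii), it fails on every nonsymmetric homogeneous cone, whatever the scalar product. On symmetric cones, [14] and Lemma 3.1 give $r(p)=O(|p|^2)$.

**Remark 3.3** The exposed face condition in (E) cannot be dropped. The following is a simplified form of the construction of [5]. Let $n\ge2$, $\kappa:=2^{n-1}$ and

$$K:=\Big\{(x_0,\dots,x_n):\begin{pmatrix}x_0&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\ 1\le i<n\Big\}.$$

Then $|P(\varepsilon e_1-e_n)|$ is the maximum of $\varepsilon x_1-x_n$ on the unit ball of $K$. On this ball $x_n\ge|x_1|^\kappa$, and $K$ contains the points $(1,s,s^2,s^4,\dots,s^\kappa)$. The maximum is therefore of exact order $\varepsilon^{\kappa/(\kappa-1)}$, and this exponent tends to 1 as $n\to\infty$.

## 4 Application to constrained optimization

Consider the problems

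$$\min f(x,p);\quad g_1(x,p)=0,\quad g_2(x,p)\in K,\tag{4.1}$$

where $x$ and the values of $g_1$ lie in Banach spaces, $K\subset Y$ is as in Section 3.1, and the data are $C^3$. Put $z=(x,\lambda_1,\lambda_2)$ and

$$L(z,p):=f(x,p)+\langle\lambda_1,g_1(x,p)\rangle-\langle\lambda_2,g_2(x,p)\rangle.$$

The optimality system is

$$L'_x(z,p)=0,\qquad g_1(x,p)=0,\qquad g_2(x,p)+N_{K^*}(\lambda_2)\ni0.\tag{4.2}$$

Let $z^0$ be an SR solution for $p=0$, let $z(p)=(x(p),\lambda(p))$ be the nearby solution, and set $v(p):=f(x(p),p)$. When the data are $C^\infty$ and $x^0$ is a local minimizer, [4, Theorem 4.1] shows that, for each fixed $p$ and small $\varepsilon$, $x(\varepsilon p)$ is the local solution of the perturbed problem.

**Theorem 4.1** *Let $z^0$ be an SR solution of (4.2). Assume that $K$ is spectrahedral and that $\lambda_2^0$ lies in the relative interior of an exposed face of $K^*$. Then, with the derivatives of $L$ taken at $(z^0,0)$,*

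$$z(p)=z^0+z'(p)+O(|p|^{5/4}),$$

$$v(p)=v(0)+L'_pp+\tfrac12L''_{pp}(p,p)+\tfrac12L''_{zp}(z'(p),p)+O(|p|^{9/4}).$$

*The hypotheses on $K$ and $\lambda_2^0$ are automatic when $K$ is homogeneous, a chordal sparse semidefinite cone, or the dual of such a cone. If $K$ is homogeneous, the two remainders at $\varepsilon p$ are $O(\varepsilon^{4/3})$ and $O(\varepsilon^{7/3})$ for each fixed $p$.*

**Proof** Put $u^0:=g_2(x^0,0)-\lambda_2^0$. Apply Theorem 3.1 to the SR equation $y-u^0-h+N_K(y)\ni0$, with parameter $h$; its multiplier is $\lambda_2^0$. This gives the expansions of $P_K$ at $u^0$ for the given scalar product. Since $P_{K^*}(u)=u+P_K(-u)$, expansions with the same exponents hold for $P_{K^*}$ at $-u^0$.

System (4.2) has the form (3.1) with the cone $K^*$. Lemma 3.1 therefore gives the assertions on $z(p)$. The listed cones are covered by Remark 3.1.

For small $p,\hat p$, write $g:=g_2(x(p),p)$ and $\hat g:=g_2(x(\hat p),\hat p)$. By complementarity and the Lipschitz continuity of $z$,

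$$0\le\langle\lambda_2(p),\hat g\rangle\le-\langle\lambda_2(\hat p)-\lambda_2(p),\hat g-g\rangle=O(|\hat p-p|^2).$$

Since $L'_x(z(p),p)=0$, it follows that

$$\begin{aligned}v(\hat p)&=L(x(\hat p),\lambda(p),\hat p)+O(|\hat p-p|^2)\\&=v(p)+L'_p(z(p),p)(\hat p-p)+O(|\hat p-p|^2).\end{aligned}$$

Hence

$$v(p)-v(0)=\int_0^1L'_p(z(sp),sp)\,p\,ds.$$

Inserting the expansion of $z(sp)$ gives the assertions on $v$. $\square$

The examples of Theorem 3.2 are of the form (4.1), with $g_2(x,p)=x$ and a strongly convex quadratic cost, and their systems (4.2) are SR. The exponents for $z$ in Theorem 4.1 are therefore optimal. Whether the exponent $4/3$ along rays extends to chordal cones that are not homogeneous is not settled here.

## References

[1] Bensoussan, A. (1988). *Perturbation methods in optimal control*. Wiley, New York.

[2] Bolte, J., Daniilidis, A., Lewis, A. (2009). Tame functions are semismooth. *Math. Program.* 117, 5–19.

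[3] Bonnans, J.F., Cominetti, R., Shapiro, A. (1998). Sensitivity analysis of optimization problems under second order regular constraints. *Math. Oper. Res.* 23, 806–831.

[4] Bonnans, J.F., Sulem, A. (1993). Pseudopower expansion of solutions of generalized equations and constrained optimization problems. *INRIA Report* 1956.

[5] Chen, R., Ma, J., Sun, D. (2025). On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977.

[6] Drusvyatskiy, D., Pataki, G., Wolkowicz, H. (2015). Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.* 25, 1160–1178.

[7] Gouveia, J., Ito, M., Lourenço, B.F. (2025). Faces of homogeneous cones and applications to homogeneous chordality. arXiv:2501.09581.

[8] Graczyk, P., Ishi, H. (2014). Riesz measures and Wishart laws associated to quadratic maps. *J. Math. Soc. Japan* 66, 317–348.

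[9] Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58, 109–124.

[10] Ishi, H. (2015). Matrix realization of a homogeneous cone. *Geometric Science of Information*, Lecture Notes in Comput. Sci. 9389, Springer, 248–256.

[11] Meng, F., Sun, D., Zhao, G. (2005). Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization. *Math. Program.* 104, 561–581.

[12] Robinson, S.M. (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5, 43–62.

[13] Sturm, J.F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248.

[14] Sun, D., Sun, J. (2008). Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* 33, 421–445.

[15] Tunçel, L., Vandenberghe, L. (2023). Linear optimization over homogeneous matrix cones. *Acta Numerica* 32, 675–747.

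[16] Vinberg, E.B. (1963). The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.* 12, 340–403.

[17] Vinberg, E.B. (1965). The structure of the group of automorphisms of a homogeneous convex cone. *Trans. Moscow Math. Soc.* 13, 63–93.
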